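# Local field Gaussian measures without normal forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Maazouz and Tran proved three theorems on Gaussian measures over a non-archimedean local field. They identify the maximum likelihood estimate for full-rank data, show that conditional independence is described by a matroid realizable over the residue field, and classify the tropicalizations of non-degenerate Gaussians in dimension two by integer supermodular functions. We give short proofs of all three, using only Haar measure and Nakayama's lemma. The main step computes the probability of a coordinate box by discarding the redundant constraints on it. For non-degenerate Gaussians this step works in every dimension, and it recovers a later formula of El Maazouz.

## 1 Introduction

Let $K$ be a non-archimedean local field, such as $\mathbb Q_p$, with valuation ring $\mathcal O$ and residue field $\mathbb F_q$. Evans [Ev] developed a theory of Gaussian measures over $K$, in which the Gaussians on $K^d$ are the uniform distributions on lattices. Tran [Tr] considered their images under the valuation as candidates for tropical Gaussians, and El Maazouz and Tran [EMT] began their statistical study. This paper gives simpler proofs of the three main theorems of [EMT]. The first two concern estimation and independence. All terms are defined in Section 2.

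**Theorem 1.1.** *Suppose that $\mathcal X=\{x_1,\dots,x_N\}$ spans $K^d$. Among the non-degenerate Gaussians on $K^d$, exactly one maximizes the likelihood of $\mathcal X$. Its lattice is $L_{\mathcal X}=\operatorname{span}_{\mathcal O}(\mathcal X)$.*

**Theorem 1.2.** *Let $X$ be a Gaussian vector in $K^d$, possibly degenerate, and let $I\subsetneq[d]$. The sets $J\subset[d]\setminus I$ for which the variables $X_j$, $j\in J$, are mutually independent given $X_I$ are the independent sets of an $\mathbb F_q$-realizable matroid on $[d]\setminus I$. In particular, the maximal such sets are its bases.*

The third theorem describes the law of the vector of valuations. For a Gaussian $X$ with full-rank lattice $L\subset K^d$, put
$$\varphi_L(v)=-\log_q\mathbb P\big(\operatorname{val}(X_i)\ge v_i\text{ for all }i\big),\qquad v\in\mathbb Z^d .$$

**Theorem 1.3.** *A function $\phi:\mathbb Z^2\to\mathbb R$ equals $\varphi_L$ for some full-rank lattice $L\subset K^2$ if and only if*
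$$\phi(v)=\max(c_{00},\ v_1-c_{10},\ v_2-c_{01},\ v_1+v_2-c_{11})$$
*for integers satisfying $c_{00}=0$ and $c_{00}+c_{11}\ge c_{10}+c_{01}$.*

Integrality is left implicit in the statement in [EMT]. It is used in the proof there, and it is necessary (Remark 3.3).

The proofs in [EMT] work with matrices representing the lattice. Theorem 1.1 uses the Smith normal form. Theorem 1.2 uses the Hermite normal form, Evans's theorem relating independence to orthogonality, and a criterion for orthogonality over the residue field. Theorem 1.3 uses the Hermite normal form again, followed by conditioning on one coordinate and simplifying nested maxima and minima. El Maazouz [EM] later expressed $\varphi_L$ in every dimension as a tropical polynomial with supermodular coefficients. As we recall it, that proof also uses normal forms; we did not have the full text for a line-by-line comparison.

We use none of these tools, and work with the coordinate projections of the lattice instead. For Theorem 1.3 the idea is as follows. Each subset of the constraints $\operatorname{val}(X_i)\ge v_i$ gives an obvious upper bound on the probability that all of them hold. A minimal subset that implies all the constraints attains its bound. The tropical polynomial is just the list of these bounds.

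Our contribution is this argument and the coordinate-projection proof of Theorem 1.2, not the statements. Obtaining the matroid by reduction to the residue field is an idea of [EMT], as is the lattice used for the converse in Theorem 1.3. Our proof of Theorem 1.1 is theirs, with the Smith normal form replaced by an index. The use of a minimal set of constraints is modelled on the textbook fact that an irredundant finite generating set of a module over a local ring reduces to a basis over the residue field (compare [AM, Chapter 2]).

Section 2 fixes notation and proves the two standard lemmas we need. Section 3 proves the theorems. Section 4 treats the higher-dimensional conjecture of [EMT] and is not needed for the proofs.

## 2 Background and notation

### 2.1 An example over $\mathbb Q_p$

A uniform element of $\mathbb Z_p$ has independent, uniformly distributed $p$-adic digits. For an integer $m\ge0$, let
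$$\Lambda_m=\{(x,y)\in\mathbb Z_p^2: x\equiv y \bmod p^m\}.$$
A uniform point of $\Lambda_m$ is a Gaussian vector. Its two coordinates are uniform on $\mathbb Z_p$ and share their first $m$ digits, while their remaining digits are independent. Thus the coordinates are independent exactly when $\Lambda_m$ is the product of its two projections. In general, $\Lambda_m$ has index $p^m$ in that product.

### 2.2 General local fields

Write $\operatorname{val}:K\to\mathbb Z\cup\{\infty\}$ for the valuation, $\pi$ for a uniformizer, and $k=\mathcal O/\pi\mathcal O=\mathbb F_q$. For $I\subset[d]=\{1,\dots,d\}$, let $\lambda$ be the Haar measure on $K^I$ with $\lambda(\mathcal O^I)=1$. The space $K^\emptyset$ is a point of measure one. We write $x_I$ and $S_I$ for the projections to $K^I$ of a vector $x$ and a set $S$, and $S_j$ for $S_{\{j\}}$.

A *lattice* is a compact $\mathcal O$-submodule $L\subset K^d$. The lattices in $K$ are $0$ and the modules $\pi^n\mathcal O$. A lattice has *full rank* if it spans $K^d$. In that case it is open, so it contains some $\pi^n\mathcal O^d$ with finite index. A finite $\mathcal O$-module has all composition factors isomorphic to $k$, so this index is a power of $q$. Hence $\lambda(L)$ is an integer power of $q$.

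A *Gaussian with lattice $L$* is a random vector that is uniform on $L$, meaning that its law is the Haar probability measure of $L$. It is *non-degenerate* if $L$ has full rank, and it then has density $\mathbf 1_L/\lambda(L)$.

**Remark 2.1.** Evans defines Gaussians by requiring the law of a pair $(X,X')$ of independent copies to be invariant under $\mathrm{GL}_2(\mathcal O)$. He proves that this agrees with the definition above [Ev, Section 4]. For completeness, here is the reason.

Let $\mu$ be the law of $X$, let $S$ be its support, and let $H$ be the closed group of translations preserving $\mu$. Invariance under $(X,X')\mapsto(X+aX',X')$ gives $aX'\in H$ almost surely, so $aS\subset H$ for each $a\in\mathcal O$. Taking $a=1$ shows that $\mu$ is an invariant probability measure on $H$. Therefore $H$ is compact, $S=H$, and $\mathcal OH\subset H$. Conversely, $\mathrm{GL}_2(\mathcal O)$ acts on $L\times L$ by continuous automorphisms, and these preserve its Haar probability measure.

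**Lemma 2.2.** *If $X$ is uniform on a lattice $L$ and $f$ is a linear map, then $f(X)$ is uniform on $f(L)$.*

*Proof.* The law of $f(X)$ is a translation-invariant probability measure on the compact group $f(L)$. ∎

**Lemma 2.3 (Nakayama).** *A lattice $N\subset\mathcal O^J$ whose reduction modulo $\pi$ is $k^J$ equals $\mathcal O^J$.*

*Proof.* Iterating $\mathcal O^J=N+\pi\mathcal O^J$ gives $\mathcal O^J=N+\pi^n\mathcal O^J$ for all $n$. So $N$ is dense in $\mathcal O^J$, and it is closed. ∎

## 3 Proof of the main results

### 3.1 Maximum likelihood and conditional independence

*Proof of Theorem 1.1.* The module $L_{\mathcal X}$ is a full-rank lattice. The likelihood of a full-rank lattice $L$ is zero unless $L\supset L_{\mathcal X}$, in which case it is
$$\lambda(L)^{-N}=[L:L_{\mathcal X}]^{-N}\,\lambda(L_{\mathcal X})^{-N}.$$
This is largest exactly when the index is one. ∎

If the data span a proper subspace, the same proof applies to the lattices of full rank in that subspace.

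*Proof of Theorem 1.2.* Let $L$ be the lattice of $X$, let $M=\{x\in L:x_I=0\}$, and let $U$ be uniform on $M$ and independent of $X$. Then $X+U$ has the same law as $X$ and the same coordinates in $I$. Given $X$, it is uniform on the coset $X+M$, which depends only on $X_I$. Hence the conditional law of $X$ given $X_I$ is a translate of the law of $U$. It therefore suffices to decide when the $U_j$, $j\in J$, are independent. By Lemma 2.2, their joint law is uniform on $M_J$, and the product of their laws is uniform on $\prod_{j\in J}M_j$. So they are independent exactly when
$$M_J=\prod_{j\in J}M_j. \tag{3.1}$$

Let $E=\{j\notin I:M_j\neq0\}$. Rescaling coordinates, we may assume that $M_j=\mathcal O$ for $j\in E$. Let $W\subset k^E$ be the reduction of $M_E$ modulo $\pi$, and let $\ell_j:W\to k$ be the $j$-th coordinate form. For $J\subset E$, Lemma 2.3 gives
$$(3.1)\iff M_J=\mathcal O^J\iff W_J=k^J\iff(\ell_j)_{j\in J}\text{ is linearly independent.}$$
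An index $j\notin I$ with $M_j=0$ has no effect on (3.1). We represent each such index by a new basis vector adjoined to $W^*$, making it a coloop. These vectors and the $\ell_j$ realize the required matroid over $k$. ∎

### 3.2 Tropicalization

The following formula is due to El Maazouz [EM] for general $d$. Its proof is the main point of this paper.

**Proposition 3.1.** *Let $L\subset K^d$ be a full-rank lattice, and define integers $c_I=-\log_q\lambda(L_I)$ for $I\subset[d]$. Then*
$$\varphi_L(v)=\max_{I\subset[d]}\Big(\sum_{i\in I}v_i-c_I\Big)\qquad\text{for all }v\in\mathbb Z^d. \tag{3.2}$$

*Proof.* Dividing the $i$-th coordinate by $\pi^{v_i}$, for each $i$, replaces $v$ by $0$ and $c_I$ by $c_I-\sum_{i\in I}v_i$. So we may take $v=0$, and we must show that $\mathbb P(X\in\mathcal O^d)=\min_I 1/\lambda(L_I)$ for $X$ uniform on $L$. For every $I$, Lemma 2.2 gives
$$\mathbb P(X\in\mathcal O^d)\ \le\ \mathbb P(X_I\in\mathcal O^I)\ =\ \frac{\lambda(L_I\cap\mathcal O^I)}{\lambda(L_I)}\ \le\ \frac1{\lambda(L_I)}. \tag{3.3}$$

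Now choose $I$ minimal with the following property, which $[d]$ has:
$$x\in L\ \text{ and }\ x_I\in\mathcal O^I\quad\Longrightarrow\quad x\in\mathcal O^d .$$
For this $I$, the first inequality in (3.3) is an equality. By minimality, for each $i\in I$ there is an $x\in L$ with $x_j\in\mathcal O$ for all $j\in I\setminus\{i\}$ and $x_i\notin\mathcal O$. Since $1/x_i\in\pi\mathcal O$, the vector $x_I/x_i$ lies in $L_I\cap\mathcal O^I$ and reduces modulo $\pi$ to the $i$-th standard basis vector. By Lemma 2.3, $L_I\cap\mathcal O^I=\mathcal O^I$. So the second inequality is an equality too. ∎

*Proof of Theorem 1.3.* For $d=2$, formula (3.2) is the required expression. Its coefficients are $c_{00}=0$ and the integers defined by
$$\lambda(L_1)=q^{-c_{10}},\qquad\lambda(L_2)=q^{-c_{01}},\qquad\lambda(L)=q^{-c_{11}}. \tag{3.4}$$
The inclusion $L\subset L_1\times L_2$ gives $c_{11}\ge c_{10}+c_{01}$.

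Conversely, given integers with $m=c_{11}-c_{10}-c_{01}\ge0$, take
$$L=\{(\pi^{c_{10}}x,\ \pi^{c_{01}}y):x,y\in\mathcal O,\ x\equiv y\bmod\pi^m\}.$$
Its projections are $\pi^{c_{10}}\mathcal O$ and $\pi^{c_{01}}\mathcal O$, and it has index $q^m$ in their product. So (3.4) holds, and $\varphi_L=\phi$ by Proposition 3.1. ∎

**Example 3.2.** Take the lattice $\Lambda_m$ of Section 2.1. If $0<v_2\le\min(v_1,m)$, the constraint on the first coordinate implies the one on the second. We may then take $I=\{1\}$, and $\varphi_{\Lambda_m}(v)=v_1$. If $v_1,v_2>m$, neither constraint is redundant, so $I=\{1,2\}$ and $\varphi_{\Lambda_m}(v)=v_1+v_2-m$.

**Remark 3.3.** Consider the right side of (3.2) with arbitrary real coefficients. At the point with coordinates $t$ on $I$ and $-t$ off $I$, it equals $t|I|-c_I$ for all large $t$. So its values on $\mathbb Z^d$ determine its coefficients, which must therefore be integers if it equals some $\varphi_L$. Since a tail function determines its distribution, Theorem 1.3 gives a bijection between tropicalized non-degenerate Gaussians on $K^2$ and integer supermodular functions on $\{0,1\}^2$ vanishing at the origin.

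## 4 Summary and higher dimensions

The three theorems come from comparing a lattice with a sublattice or with its coordinate projections. The same comparisons decide the conjecture at the end of [EMT]. That conjecture says that, in every dimension, the functions $\varphi_L$ of full-rank lattices are exactly the functions (3.2) with integer supermodular coefficients and $c_\emptyset=0$.

One direction is true, as shown in [EM]. Given Proposition 3.1, only supermodularity remains to be checked. For $I,J\subset[d]$ we have
$$L_{I\cup J}\subset F:=\{x\in K^{I\cup J}:x_I\in L_I,\ x_J\in L_J\}.$$
The fibres of $L_I\to L_{I\cap J}$ are translates of one another, so each has measure $\lambda(L_I)/\lambda(L_{I\cap J})$, and likewise for $J$. By Fubini's theorem, $\lambda(F)=\lambda(L_I)\lambda(L_J)/\lambda(L_{I\cap J})$. Hence
$$c_{I\cup J}+c_{I\cap J}\ge c_I+c_J.$$

The other direction fails for every $d\ge3$. We claim no novelty for this, since [EM] computes the attainable coefficients for $d=3$, but Theorem 1.2 makes the obstruction easy to see.

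**Example 4.1.** For $d\ge3$, let
$$c_I=\mathbf 1[\{1,3\}\subset I]+\mathbf 1[\{2,3\}\subset I].$$
This is an integer supermodular function with $c_\emptyset=0$. Suppose that the function (3.2) with these coefficients equals $\varphi_L$. By Remark 3.3, $\lambda(L_I)=q^{-c_I}$ for all $I$. Thus $L_j=\mathcal O$ for all $j$ and $L_{\{1,2\}}=\mathcal O^2$, while $L_{\{1,3\}}$ and $L_{\{2,3\}}$ are proper sublattices of $\mathcal O^2$. Apply the proof of Theorem 1.2 with no conditioning. The nonzero forms $\ell_1$ and $\ell_2$ are then linearly independent, yet both are proportional to $\ell_3$. This is a contradiction.

We do not address which integer supermodular functions come from lattices when $d\ge4$.
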